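\documentclass[12pt]{article}
\usepackage[left=2.5cm, right=2.5cm, top=3cm, bottom=3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\usepackage{cite}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Res}{\mathcal{R}}
\allowdisplaybreaks

\title{On the Last Iterate of Primal-Dual Proximal Incremental Aggregated Gradient Algorithms:\\ Inconsistent Reads Change the Worst-Case Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the last iterate of the primal-dual proximal incremental aggregated gradient method (PD-PIAG) for bilinearly coupled saddle point problems with smooth convex components. The stepsizes $\sigma,\tau$ are constant, the delays are arbitrary but at most $T$, and no strong convexity is assumed. If every gradient is evaluated at a past iterate (consistent reads), the optimality residual of the $N$-th iterate is $O(N^{-1/2})$, on a stepsize region that contains the one known for the averaged iterates. If different coordinates may have different delays (inconsistent reads), the averaged iterates keep their rate on this region, but the last iterate becomes polynomially slower. For every $T\ge1$ and all fixed stepsizes, its worst-case residual over all dimensions is $\Omega(N^{-1/2+c\min\{\sigma LT^2,1\}})$, where $L$ is the sum of the smoothness constants and $c>0$ is universal. A linearly constrained quadratic problem whose variable is stored in two blocks suffices. An upper bound shows that this loss in the exponent is correct up to a constant factor on the part of the region where $\sigma\tau\|K\|^2\le1/2$, $K$ being the coupling matrix. When the stepsizes are tuned to $N$, the worst-case residual is $\Theta(N^{-1/2})$ for consistent reads and $\Theta(N^{-1/2}\log N)$ for inconsistent reads.
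\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{align}
\min_{x\in\R^{d_1}}\max_{y\in\R^{d_2}}\mathcal{L}(x,y):=f(x)+\langle Kx,y\rangle-h^\ast(y),\qquad f:=\sum_{i=1}^Mf_i,\label{prob}
\end{align}
in which each $f_i$ is convex and $L_i$-smooth, $L:=\sum_iL_i$, and $h^\ast$ is the conjugate of a proper closed convex function $h$. It is the saddle point form of minimizing $\sum_if_i(x)+h(Kx)$, and it lets an algorithm avoid the proximal operator of $h\circ K$.

When $M$ is large, or the components are held by different workers, it is natural to reuse gradients that were computed at earlier iterates. For $K=I$ this gives the proximal incremental aggregated gradient (PIAG) method \cite{aytekin,vanli}. Zhou, Peng and Wang \cite{zpw} combined it with the primal-dual iteration of \cite{cp,condat,vu} and obtained PD-PIAG. For delays at most $T$ and stepsizes satisfying
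\begin{align}
\sqrt{\sigma\tau}\|K\|+\sigma L(T+1)^2<1,\label{old}
\end{align}
they bound the gap of the \emph{averaged} iterates by $O(1/N)$. They also show that the iterates themselves converge, but they give a rate for them only when both $f$ and $h^\ast$ are strongly convex. They close by asking for a general framework for primal-dual methods with aggregated gradients.

The last iterate is the point that a solver normally returns, and it keeps the sparsity or active set produced by the proximal step. Without delays its residual is $O(N^{-1/2})$. This is known for the proximal point method \cite{bl}, for primal-dual splitting \cite{davis}, and for extragradient and optimistic methods \cite{golowich,cai,gorbunov}. The usual proofs find a residual-type quantity that decreases because the same rule is applied at every step. With varying delays the rule changes at every step.

Asynchronous computation raises a second question. If $x$ is split between servers, or is read from shared memory without a lock, a worker can receive a vector whose blocks have different ages. Such \emph{inconsistent reads} are part of the classical model \cite{bt}, and many guarantees survive them, in convex minimization \cite{liu}, fixed-point problems \cite{arock} and primal-dual methods \cite{xu,latafat}. It is therefore natural to expect that they affect only constants.

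The closest recent work is by Nguyen-Trung and Tran-Dinh \cite{ntd}. They design an accelerated method for cocoercive equations with stale evaluations, including aggregated ones, and prove an $O(1/N)$ last-iterate residual for it. Their bounds for inconsistent reads depend more heavily on the delay but have the same exponent of $N$. Their results concern that method and do not apply to PD-PIAG. We know of no earlier last-iterate rate for PD-PIAG under convexity alone, and of no earlier proof that inconsistent reads change the exponent of a convergent splitting method.

\textbf{Contributions. }Let $\sigma\tau\|K\|^2<1$ and put
\[
\theta:=\frac{\sigma L(T+1)^2}{2(1-\sigma\tau\|K\|^2)}.
\]
Our upper bounds need $\theta<1$, while \eqref{old} implies $\theta<1/2$. For $\theta<1$ the averaged iterates have gap $O(1/N)$ under both kinds of reads. The last iterate separates the two.
\begin{enumerate}
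\item With consistent reads, the residual and the restricted gap are $O(N^{-1/2})$ for every delay sequence bounded by $T$ (Theorem \ref{thmA}).
\item With inconsistent reads, they are $O(N^{-1/2+\theta/2})$ (Theorem \ref{thmB}).
\item Our main result is that such a loss really occurs. For every $T\geq1$ and all fixed stepsizes, both quantities can be $\Omega(N^{-1/2+c\min\{\sigma LT^2,1\}})$, with one quadratic component and two blocks (Theorem \ref{thmC}). For $\theta<1$ and $\sigma\tau\|K\|^2\le1/2$ the loss in the exponent is thus of order $\sigma L(T+1)^2$, the quantity that appears in \eqref{old}.
\item For $T\ge1$, the best constant stepsizes for a known horizon give worst-case residuals $\Theta(N^{-1/2})$ and $\Theta(N^{-1/2}\log N)$, respectively (Theorem \ref{thmD}).
\end{enumerate}
The upper bounds on the residual use only monotonicity and cocoercivity, so they extend to other splitting methods with aggregated evaluations. The lower bounds concern PD-PIAG, not all algorithms. Their worst case is taken over all dimensions, and we make no attempt to optimize the small constant $c$.

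\section{Notations, Preliminaries and Algorithms}
We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $\prox_G(u)$ for the minimizer of $G+\frac12\|\cdot-u\|^2$. A positive definite matrix $P$ defines $\langle a,b\rangle_P:=\langle Pa,b\rangle$ and the norm $\|\cdot\|_P$. For random vectors, $\Cov(X,Y):=\E\langle X-\E X,Y-\E Y\rangle$ and $\Var X:=\Cov(X,X)$; a subscript $P$ means that $\langle\cdot,\cdot\rangle_P$ is used. The letters $c,C$ denote positive universal constants, which may change from line to line.

\subsection{Saddle points and optimality measures}
For $z=(x,y)$ let
\[
\mathcal{A}z:=\big(\nabla f(x)+K^Ty,\ \partial h^\ast(y)-Kx\big).
\]
The saddle points of \eqref{prob} are the zeros of $\mathcal A$. Given stepsizes $\sigma,\tau>0$, define a scaled norm and the \emph{residual} by
\[
\|z\|_{\sigma,\tau}^2:=\frac{\|x\|^2}{\sigma}+\frac{\|y\|^2}{\tau},\qquad
\Res(z)^2:=\inf_{(a,b)\in\mathcal Az}\big\{\sigma\|a\|^2+\tau\|b\|^2\big\}.
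\]
For a bounded set $B=B_1\times B_2$, the restricted gap of \cite{cp} is
\[
\mathcal G_B(z):=\sup_{(x',y')\in B}\{\mathcal L(x,y')-\mathcal L(x',y)\}.
\]
Convexity gives $\mathcal L(x,y')-\mathcal L(x',y)\le\langle a,x-x'\rangle+\langle b,y-y'\rangle$ for all $(a,b)\in\mathcal Az$. Hence
\begin{align}
\mathcal G_B(z)\le\Res(z)\sup_{z'\in B}\|z-z'\|_{\sigma,\tau}.\label{gapres}
\end{align}

\subsection{Assumptions}
Let $\tilde x^i_k$ be the point at which the gradient of $f_i$ used in iteration $k$ was evaluated. We set $x_k:=x_0$ for $k<0$.
\begin{enumerate}
\item[A1] Each $f_i$ is convex, $\nabla f_i$ is $L_i$-Lipschitz with $L_i>0$, and $L:=\sum_iL_i$.
\item[A2] The function $h^\ast$ is proper, closed and convex, $\|K\|\le\Lambda$, and \eqref{prob} has a saddle point $\hat z=(\hat x,\hat y)$.
\item[A3] (Possibly inconsistent reads.) Each coordinate of $\tilde x_k^i$ equals the same coordinate of one of $x_k,x_{k-1},\dots,x_{k-T}$.
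\end{enumerate}
The model of \cite{zpw} is the following special case of A3.
\begin{enumerate}
\item[B] (Consistent reads.) Each $\tilde x^i_k$ is one of the vectors $x_k,x_{k-1},\dots,x_{k-T}$.
\end{enumerate}
Recall that A1 implies cocoercivity:
\begin{align}
\langle\nabla f_i(x)-\nabla f_i(x'),x-x'\rangle\ge L_i^{-1}\|\nabla f_i(x)-\nabla f_i(x')\|^2.\label{coco}
\end{align}

\subsection{Algorithms}
Starting from $z_0=(x_0,y_0)$, the method computes $z_k=(x_k,y_k)$ by
\begin{equation}\label{alg}
\text{(PD-PIAG)}\quad\left\{\begin{aligned}
g_k&=\textstyle\sum_{i=1}^M\nabla f_i(\tilde x_k^i),\\
y_{k+1}&=\prox_{\tau h^\ast}(y_k+\tau Kx_k),\\
x_{k+1}&=x_k-\sigma g_k-\sigma K^T(2y_{k+1}-y_k).
\end{aligned}\right.
\end{equation}
This is the extrapolated method of \cite[Section 3.1]{zpw}, whose $y_k$ is our $y_{k+1}$. The only other difference is that we begin with a dual update and they begin with a primal one. We put $D_0:=\|z_0-\hat z\|_{\sigma,\tau}$. The stepsize condition for our upper bounds is
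\begin{align}
\sigma\tau\Lambda^2<1,\qquad\theta:=\frac{\eta L(T+1)^2}{2}<1,\qquad\text{where }\eta:=\frac{\sigma}{1-\sigma\tau\Lambda^2}.\label{cond}
\end{align}

\section{Convergence Analysis}

\subsection{Estimates for both kinds of reads}
Assume \eqref{cond}. As in \cite{heyuan,condat,vu}, we use the metric
\[
P:=\begin{pmatrix}I/\sigma&K^T\\K&I/\tau\end{pmatrix}\succ0.
\]
Minimizing over $y$ shows $\|x\|^2\le\eta\|z\|_P^2$, and Young's inequality shows $\|z\|_P^2\le2\|z\|_{\sigma,\tau}^2$. The dual forms of these inequalities are
\begin{align}
\|P^{-1}(a,0)\|_P^2\le\eta\|a\|^2,\qquad\sigma\|a\|^2+\tau\|b\|^2\le2\|P^{-1}(a,b)\|_P^2.\label{dual}
\end{align}
For $k\ge1$ put $v_k:=z_{k-1}-z_k$ and $\nu_k:=(y_{k-1}-y_k)/\tau+Kx_{k-1}\in\partial h^\ast(y_k)$. Then \eqref{alg} gives
\begin{align}
Pv_k=(g_{k-1},0)+(K^Ty_k,\ \nu_k-Kx_k).\label{incl}
\end{align}
The second term is a value at $z_k$ of the monotone operator $z\mapsto(K^Ty,\partial h^\ast(y)-Kx)$. Define
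\begin{gather*}
e_k:=P^{-1}(g_{k-1}-\nabla f(x_k),0),\qquad w_k:=v_k-e_k,\\
r_k:=\|v_k\|_P^2,\qquad\delta_k:=\sum_{i=1}^ML_i^{-1}\|\nabla f_i(x_k)-\nabla f_i(x_{k-1})\|^2.
\end{gather*}
Since $Pw_k\in\mathcal Az_k$, \eqref{dual} gives $\Res(z_k)^2\le2\|w_k\|_P^2$. For $k\le0$ set $z_k:=z_0$, $v_k:=0$ and $r_k:=\delta_k:=0$. A bar denotes the mean over a delay window:
\[
\bar r_k:=\frac1{T+1}\sum_{j=k-T}^kr_j,\qquad\bar\delta_k:=\frac1{T+1}\sum_{j=k-T}^k\delta_j.
\]
Part (ii) of the next lemma is a form of the transportation formula for enlargements of monotone operators \cite{bss}. Parts (iii) and (iv) extend the estimates of \cite{zpw} to A3 and \eqref{cond}.

\begin{lemm}\label{basic}
Assume A1--A3 and \eqref{cond}. Then:
\begin{enumerate}
\item[\rm(i)] $\|e_k\|_P^2\le4\bar r_k/(T+1)^2$ for $k\geq1$, and
\begin{align}
\|w_k\|_P^2\le\|w_{k-1}\|_P^2-2\delta_k+\|e_k\|_P^2\qquad(k\ge2).\label{incr}
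\end{align}
\item[\rm(ii)] Put $z_k':=z_k$ for $k\ge1$ and $z'_k:=\hat z$ for $k\le0$. Every random integer $\iota$ that is bounded above satisfies $\Cov_P(v_\iota,z'_\iota)\ge-\frac\theta2\E\bar r_\iota$.
\item[\rm(iii)] $\|z_N-\hat z\|_P^2+(1-\theta)\sum_{k=1}^Nr_k\le\|z_0-\hat z\|_P^2\le2D_0^2$.
\item[\rm(iv)] $\mathcal G_B\big(\frac1N\sum_{k=1}^Nz_k\big)\le\frac1N\big(\sup_{z\in B}\|z-z_0\|_{\sigma,\tau}^2+D_0^2/(1-\theta)\big)$.
\end{enumerate}
\end{lemm}
\textbf{Proof.} The Cauchy--Schwarz inequality, applied in each coordinate, gives
\begin{align}
\sum_iL_i\|x_k-\tilde x_{k-1}^i\|^2\le L(T+1)\sum_{j=k-T}^k\|x_j-x_{j-1}\|^2\le2\theta\bar r_k.\label{read}
\end{align}

(i) By \eqref{dual} and Cauchy--Schwarz,
\begin{align}
\|e_k\|_P^2\le\eta L\sum_iL_i^{-1}\|\nabla f_i(x_k)-\nabla f_i(\tilde x_{k-1}^i)\|^2.\label{err}
\end{align}
By \eqref{read} this is at most $2\eta L\theta\bar r_k=4\theta^2\bar r_k/(T+1)^2$. Next let $\Delta:=w_k-w_{k-1}$. Monotonicity and \eqref{coco} give $\langle\Delta,z_k-z_{k-1}\rangle_P\ge\delta_k$, where $z_k-z_{k-1}=-w_k-e_k$. Therefore
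\begin{align*}
\|w_{k-1}\|_P^2-\|w_k\|_P^2&=\|\Delta\|_P^2-2\langle\Delta,w_k\rangle_P\\
&\ge\|\Delta\|_P^2+2\langle\Delta,e_k\rangle_P+2\delta_k\ge2\delta_k-\|e_k\|_P^2.
\end{align*}

(ii) Let $X$ be the primal part of $z'_\iota$. Put $X_i:=\tilde x^i_{\iota-1}$ if $\iota\ge1$, $X_i:=\hat x$ otherwise, and $G_i:=\nabla f_i(X_i)$. By \eqref{incl} and $0\in\mathcal A\hat z$, the vector $Pv_\iota-(\sum_iG_i,0)$ is a value of a monotone operator at $z'_\iota$. A covariance is half the expected inner product of the differences between two independent copies. Hence $\Cov_P(v_\iota,z'_\iota)\ge\sum_i\Cov(G_i,X)$, and \eqref{coco} gives $\Cov(G_i,X_i)\ge L_i^{-1}\Var G_i$. It follows that
\[
\Cov(G_i,X)\ge L_i^{-1}\Var G_i-\sqrt{\Var G_i\cdot\E\|X-X_i\|^2}\ge-\frac{L_i}4\E\|X-X_i\|^2.
\]
Sum over $i$ and use \eqref{read}.

(iii) In (ii), let $\iota=k$ with probability $p$ and $\iota=0$ otherwise. Dividing by $p$ and letting $p\to0$ gives $\langle v_k,z_k-\hat z\rangle_P\ge-\frac\theta2\bar r_k$. Now sum the identity
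\begin{align}
2\langle v_k,z_k-z\rangle_P=\|z_{k-1}-z\|_P^2-\|z_k-z\|_P^2-r_k\label{three}
\end{align}
at $z=\hat z$, and use $\sum_{k\le N}\bar r_k\le\sum_{k\le N}r_k$.

(iv) Convexity, smoothness and \eqref{read} give $f(x_k)-f(x)\le\langle g_{k-1},x_k-x\rangle+\theta\bar r_k$. With \eqref{incl} this yields $\mathcal L(x_k,y)-\mathcal L(x,y_k)\le\langle v_k,z_k-z\rangle_P+\theta\bar r_k$. By \eqref{three}, the sum over $k\le N$ is at most $\frac12\|z_0-z\|_P^2+\frac12\sum_kr_k$. Apply (iii) and Jensen's inequality. \qed

\subsection{Sublinear convergence with consistent reads}
Under B, the error in a gradient is a sum of increments of that gradient along the trajectory. The negative term in \eqref{incr} controls exactly these increments. The same telescoping is used for an accelerated method in \cite{ntd}.

\begin{theo}\label{thmA}
Assume A1, A2, B and \eqref{cond}. Then for all $N\ge1$,
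\begin{align}
\Res(z_N)\le\frac{6D_0}{\sqrt{(1-\theta)N}}.
\end{align}
Consequently $\mathcal G_B(z_N)\le O(N^{-1/2})$ for every bounded $B$.
\end{theo}
\textbf{Proof.} By B, the vector $\nabla f_i(x_k)-\nabla f_i(\tilde x^i_{k-1})$ is a sum of distinct terms $\nabla f_i(x_j)-\nabla f_i(x_{j-1})$ with $k-T\le j\le k$. So \eqref{err} gives $\|e_k\|_P^2\le\eta L(T+1)^2\bar\delta_k=2\theta\bar\delta_k$. Define
\[
V_k:=\|w_k\|_P^2+\frac2{T+1}\sum_{j=0}^T(T-j)\delta_{k-j}.
\]
From $k-1$ to $k$ the second term changes by $2\delta_k-2\bar\delta_k$. Thus \eqref{incr} yields
\[
V_k\le V_{k-1}-2(1-\theta)\bar\delta_k\le V_{k-1}\qquad(k\ge2).
\]
We also have $\delta_k\le\eta Lr_k\le2r_k/(T+1)^2$. Using Lemma \ref{basic}(i) and the triangle inequality in $\ell_2$ for $w_k=v_k-e_k$, we obtain
\[
NV_N\le\sum_{k=1}^NV_k\le\left[\Big(1+\frac2{T+1}\Big)^2+\frac{2T}{(T+1)^2}\right]\sum_{k=1}^Nr_k\le9\sum_{k=1}^Nr_k\le\frac{18D_0^2}{1-\theta}.
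\]
Since $\Res(z_N)^2\le2V_N$, the first claim follows. The iterates are bounded by Lemma \ref{basic}(iii), so \eqref{gapres} gives the second. \qed

\subsection{Sublinear convergence with inconsistent reads}
The preceding argument fails under A3. Suppose that $x=(x^{[1]},x^{[2]})$, that $f(x)=\|x^{[1]}-x^{[2]}\|^2$, and that the two blocks move together. Then every $\delta_k$ vanishes, but reading the blocks at different times produces a wrong gradient.

We therefore compare the last iterate with a randomly chosen earlier one. Comparisons of this kind are used for function values of subgradient and stochastic gradient methods in \cite{shamir,zamani,attia}, and the upper bound in \cite{attia} also has the stepsize in its exponent. Here we work with the variance of the chosen iterate. We need the Poisson Poincar\'e inequality \cite{klaassen}: if $\Pi_t$ is Poisson with mean $t$ and $\varphi$ is bounded, then
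\begin{align}
\Var\varphi(\Pi_t)\le t\,\E|\varphi(\Pi_t+1)-\varphi(\Pi_t)|^2.\label{poinc}
\end{align}
It extends to vector-valued $\varphi$ by summing over an orthonormal basis.

\begin{theo}\label{thmB}
Assume A1--A3 and \eqref{cond}. Then for all $N>2T$,
\begin{align}
\Res(z_N)\le\frac{CD_0}{(1-\theta)\sqrt N}\left(\frac N{T+1}\right)^{\theta/2}.
\end{align}
Consequently $\mathcal G_B(z_N)\le O(N^{-1/2+\theta/2})$ for every bounded $B$.
\end{theo}
\textbf{Proof.} Put $\gamma:=1-\theta$ and $S:=2D_0^2/\gamma$. By Lemma \ref{basic}(iii), $S$ bounds both $\sum_kr_k$ and $\|z_0-\hat z\|_P^2$. Fix any $N\ge1$, let $\iota:=N-\Pi_t$, and set $\Phi(t):=\Var_Pz_\iota$. We have $z_{\iota-1}-z_\iota=v_\iota$ and $\frac{d}{dt}\E\varphi(\Pi_t)=\E[\varphi(\Pi_t+1)-\varphi(\Pi_t)]$. Together with \eqref{poinc}, this gives
\[
\Phi(0)=0,\qquad\Phi'(t)=\E r_\iota+2\Cov_P(v_\iota,z_\iota),\qquad\Phi(t)\le t\,\E r_\iota.
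\]
Since $v_\iota=0$ when $\iota\le0$,
\[
\Cov_P(v_\iota,z_\iota)=\Cov_P(v_\iota,z_\iota')-\mathbb P(\Pi_t\ge N)\langle\E v_\iota,z_0-\hat z\rangle_P.
\]
For $t\le N/2$ we have $\mathbb P(\Pi_t\ge N)\le2^{-N}e^t\le e^{-N/6}$. Lemma \ref{basic}(ii) then yields
\begin{align}
\E r_\iota\le\Phi'(t)+\theta\,\E\bar r_\iota+2Se^{-N/6}\qquad(0\le t\le N/2).\label{diffineq}
\end{align}

Let $t_0:=2(T+1)$ and $U(t):=(t+t_0)^{-\gamma}\le1$. Multiply \eqref{diffineq} by $U(t)-U(N/2)$ and integrate over $[0,N/2]$. After integration by parts, the term with $\Phi'$ becomes $\int|U'|\Phi\,dt\le\int t|U'|\,\E r_\iota\,dt$. We can extend the resulting integrals to $[0,\infty)$, because $U-t|U'|\le U(N/2)$ for $t\ge N/2$. With $\int_0^\infty\E r_\iota\,dt=\sum_{k\le N}r_k\le S$, we obtain
\begin{align}
\int_0^\infty(U-t|U'|)\,\E r_\iota\,dt-\theta\int_0^\infty U\,\E\bar r_\iota\,dt\le SU(N/2)+SNe^{-N/6}\le CSN^{-\gamma}.\label{integrated}
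\end{align}

Let $\pi_i(t):=e^{-t}t^i/i!$, $a_i:=\int_0^\infty U\pi_i\,dt$ and $b_i:=\int_0^\infty|U'|\pi_i\,dt$. Since $U-t|U'|=\theta U+t_0|U'|$, the first integral in \eqref{integrated} equals $\sum_{i\ge0}(\theta a_i+t_0b_i)r_{N-i}$.

To bound the second integral, note that $\pi_i'=\pi_{i-1}-\pi_i$ gives $a_{i-1}-a_i=b_i$ for $i\ge1$. Moreover, $\pi_i$ is the density of a sum of $i+1$ independent exponential variables of mean one, and $|U'(t+t')|\ge|U'(t)|(1+t'/t_0)^{-2}$. Jensen's inequality therefore gives
\[
b_{i+j}\ge\tfrac49b_i\quad(0\le j\le T),\qquad b_i\ge\tfrac49|U'(0)|\quad(0\le i\le T).
\]
Hence $a_{i-j}\le a_i+\frac94jb_i$ for $j\le\min\{i,T\}$, and
\[
\int_0^\infty U\,\E\bar r_\iota\,dt=\sum_{i\ge0}\frac{r_{N-i}}{T+1}\sum_{j=0}^{\min\{i,T\}}a_{i-j}\le\sum_{i\ge0}\Big(a_i+\frac98Tb_i\Big)r_{N-i}.
\]
The terms with $a_i$ cancel in \eqref{integrated}, and $t_0-\frac98T\ge\frac7{16}t_0$. Keeping only the terms with $i\le T$ leaves $\frac7{36}\gamma t_0^{-\gamma}(T+1)\bar r_N\le CSN^{-\gamma}$. That is,
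\begin{align}
\bar r_N\le\frac{CD_0^2}{\gamma^2N}\left(\frac N{T+1}\right)^\theta\qquad(N\ge1).\label{window}
\end{align}

Finally let $N>2T$. For $N-T\le k\le N$, \eqref{incr} gives $\|w_N\|_P^2\le2r_k+2\sum_{j=N-T}^N\|e_j\|_P^2$. Averaging over $k$ and using Lemma \ref{basic}(i), we get $\|w_N\|_P^2\le10\max_{N-T\le j\le N}\bar r_j$. All these $j$ are at least $N/2$, so \eqref{window} proves the residual bound. The gap bound follows as before. \qed

\medskip
The residual bounds of Theorems \ref{thmA} and \ref{thmB} use only the form \eqref{incl}, the bounds on the metric, and \eqref{coco}. They remain valid in Hilbert spaces, with cocoercive operators in place of the $\nabla f_i$, and with an additional proximal term in the primal update as in \cite{condat,vu}.

\subsection{A lower bound with two blocks}
We now show that the loss in Theorem \ref{thmB} is real. In the example above, an inconsistent read turns the common velocity of the two blocks into a force on their difference. Through $K$, this force drives a family of weakly damped oscillators. Their velocities are in turn misread and drive further oscillators. We will show that each time scale before step $N$ multiplies a lower bound on the squared residual by a fixed factor greater than one. The family of oscillators is modelled on the heat baths of statistical mechanics \cite{fkm}.

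Consider first \eqref{alg} in dimension one, with $\sigma=\tau=1$, $f=h^\ast=0$ and $K=\sin\alpha$, $|\alpha|<\pi/2$. Calling the primal variable $p$ and allowing a forcing term $\phi_k$, we have
\[
y_{k+1}=y_k+p_k\sin\alpha+\phi_k,\qquad p_{k+1}=p_k-(2y_{k+1}-y_k)\sin\alpha.
\]
The unforced map has trace $2\cos^2\alpha$ and determinant $\cos^2\alpha$. Its eigenvalues are $\lambda$ and $\bar\lambda$, where
\begin{align}
\lambda=e^{\mathrm i\alpha}\cos\alpha=\tfrac12(1+e^{2\mathrm i\alpha}),\qquad|\lambda^k-\lambda^n|\le|k-n|\,|\alpha|\quad(k,n\ge0).\label{lam}
\end{align}
Checking two consecutive terms and using linearity, we get
\begin{align}
y_k&=\frac{\im\lambda^k}{\cos\alpha},\quad p_k=\frac{\re\lambda^{k+1}}{\cos^2\alpha}&&\text{if }(p_0,y_0)=(1,0)\text{ and }\phi\equiv0,\label{free}\\
y_k&=\frac1{\cos^2\alpha}\sum_{t<k}\phi_t\re\lambda^{k-t}&&\text{if }(p_0,y_0)=(0,0).\label{forced}
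\end{align}
We will also use that $\cos^n\alpha\ge1/2$ when $|\alpha|\le n^{-1/2}$.

Fix $\epsilon:=10^{-3}$. Call a sequence of vectors $(a_k)$ \emph{$\kappa$-steady} on a set of indices if there are a unit vector $\xi$ and a number $\kappa'\ge\kappa$ such that $\frac34\kappa'\le\langle\xi,a_k\rangle\le\frac54\kappa'$ on that set.

\begin{lemm}\label{cell}
Let $T\ge1$, $0<\ell\le\epsilon/T$, $0<\rho\le1$, $n_0\ge(\epsilon\min\{\ell,\rho\})^{-2}$ and $N\ge2n_0$. There are $d\le N$, a diagonal matrix $\Omega\in\R^{d\times d}$ and a vector $\beta\in\R^d$ with $\|\Omega\|^2+\|\beta\|^2\le\rho$ and the following property. Let $p_k,y_k\in\R^d$ and $q_k\in\R$ vanish for $k\le0$ and satisfy, for $k\geq0$,
\begin{equation}\label{celleq}
\begin{aligned}
y_{k+1}&=y_k+\Omega p_k+q_k\beta,\\
p_{k+1}&=p_k-\Omega(2y_{k+1}-y_k),\\
q_{k+1}&=q_k-\tfrac\ell2(q_k+q_{k-T})-\langle\beta,2y_{k+1}-y_k\rangle+\ell u_k,
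\end{aligned}
\end{equation}
with input $u_0=1$ and $u_k=0$ for $k\geq1$. Then for every integer $n\in[n_0,N/2]$, the sequence $(\Omega y_k)$ is $\frac1{64}\sqrt{\epsilon\ell}\,n^{-3/4}$-steady on $\{k:|k-n|\le\epsilon\sqrt n\}$.
\end{lemm}
\textbf{Proof.} Let $m_0:=\lceil\rho N/4\rceil$. Index the coordinates by the integers $|m|<m_0$ and set
\[
\alpha_m:=\frac{\pi m}{2N},\qquad\Omega:=\operatorname{diag}(\sin\alpha_m),\qquad\beta_m:=\cos\alpha_m\sqrt{\frac{\epsilon\ell}{2N}\Big(1-\frac{|m|}{m_0}\Big)}.
\]
Then $\|\Omega\|\le\pi\rho/8$ and $\|\beta\|^2\le\epsilon\ell m_0/(2N)\le\epsilon\ell\rho$, so the norm bound holds. Let $\lambda_m$ correspond to $\alpha_m$ in \eqref{lam}.

\emph{Step 1: the oscillators act weakly on $q$.} By \eqref{forced}, $\langle\beta,y_k\rangle=\sum_{t<k}G_{k-t}q_t$ with $G_k:=\sum_m\beta_m^2\re\lambda_m^k/\cos^2\alpha_m$. The binomial theorem and \eqref{lam} give
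\[
G_k=\epsilon\ell\sum_{j=0}^k\binom kj2^{-k}\varphi_j,\qquad\varphi_j:=\frac1{2N}\sum_{|m|<m_0}\Big(1-\frac{|m|}{m_0}\Big)\cos\frac{\pi jm}N.
\]
The Fej\'er kernel is nonnegative, so $\varphi_j\ge0$. Also $\sum_{j=0}^{2N-1}\varphi_j=1$ and $\sum_{k\ge j}\binom kj2^{-k}=2$. Hence $\sum_{k=1}^N|G_k|\le2\epsilon\ell$. With $Q:=\sum_{k=1}^N|q_k|$, it follows that
\[
\sum_{k=0}^{N-1}|\langle\beta,2y_{k+1}-y_k\rangle|\le6\epsilon\ell Q,\qquad\sum_{k=0}^{N-1}|q_{k+1}-q_k|\le\ell(1+2Q).
\]
Write the last line of \eqref{celleq} as $q_{k+1}=(1-\ell)q_k+\ell u_k+\Delta_k$, where
\[
\Delta_k:=\tfrac\ell2(q_k-q_{k-T})-\langle\beta,2y_{k+1}-y_k\rangle.
\]
Since $\ell T\le\epsilon$, the two bounds above give $\sum_{k<N}|\Delta_k|\le\epsilon\ell(1+7Q)$. Without $\Delta_k$ the solution would be $q_k^\circ:=\ell(1-\ell)^{k-1}$, $k\ge1$, which is a probability distribution with mean $1/\ell$. Thus $\sum_{k=1}^N|q_k-q_k^\circ|\le\epsilon(1+7Q)$. This forces $Q\le2$, and so
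\begin{align}
\sum_{k=1}^N|q_k-q_k^\circ|\le15\epsilon.\label{qclose}
\end{align}

\emph{Step 2: the slow oscillators receive almost a unit impulse.} Let $\mathcal I$ be the set of integers $m$ with $\frac1{2\sqrt n}\le\alpha_m\le\frac1{\sqrt n}$. Since $n\ge n_0$, we have $|\mathcal I|\ge N/(4\sqrt n)$, and $m\le m_0/2$ on $\mathcal I$. Let $m\in\mathcal I$ and $|k-n|\le\epsilon\sqrt n$. By \eqref{lam} and \eqref{qclose},
\begin{align*}
\Big|\sum_{t<k}q_t\lambda_m^{k-t}-\lambda_m^n\Big|&\le15\epsilon+\sum_{t=1}^{k-1}q_t^\circ\frac{|k-n|+t}{\sqrt n}+\sum_{t\ge k}q_t^\circ\\
&\le16\epsilon+\frac1{\ell\sqrt n}+\frac1{\ell k}\le18\epsilon.
\end{align*}
Put $\psi_m:=\beta_m\sin\alpha_m/\cos^2\alpha_m$, so that $\psi_m^2\ge\epsilon\ell/(16nN)$. By \eqref{forced},
\begin{align}
\big|(\Omega y_k)_m/\psi_m-\cos^n\alpha_m\cos n\alpha_m\big|\le18\epsilon.\label{approx}
\end{align}

\emph{Step 3: a test vector.} Let $\zeta_m:=\cos(n\alpha_m)/\psi_m$ on $\mathcal I$ and $\zeta_m:=0$ elsewhere. Summing a geometric series gives
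\[
\Big|\sum_{m\in\mathcal I}\cos2n\alpha_m\Big|\le\frac1{\sin(\pi n/(2N))}\le\frac Nn\le\frac{|\mathcal I|}2.
\]
Therefore $Z:=\sum_{m\in\mathcal I}\cos^n\alpha_m\cos^2n\alpha_m\ge|\mathcal I|/8$. By \eqref{approx},
\[
|\langle\zeta,\Omega y_k\rangle-Z|\le18\epsilon|\mathcal I|\le Z/4.
\]
Take $\xi:=\zeta/\|\zeta\|$ and $\kappa':=Z/\|\zeta\|$. Since $\|\zeta\|^2\le16|\mathcal I|nN/(\epsilon\ell)$, we have $\kappa'\ge\frac1{64}\sqrt{\epsilon\ell}\,n^{-3/4}$. \qed

\begin{theo}\label{thmC}
There are universal constants $c,C>0$ with the following property. Let $\sigma,\tau,L,\Lambda>0$ and $T\ge1$, and put
\[
\mu:=\min\{\sigma LT^2,1\},\qquad N_0:=C\max\Big\{T^2,\frac1{\sigma L},\frac1{\sigma\tau\Lambda^2}\Big\}^2.
\]
For every $N\ge N_0$ there are a problem, an initial point and reads satisfying A1--A3 such that:
\begin{enumerate}
\item[\rm(i)] $M=1$, $h^\ast=0$, $x=(x^{[1]},x^{[2]})$, and $f(x)$ is a positive multiple of $\|x^{[1]}-x^{[2]}\|^2$. Moreover $\hat z=0$, $y_0=0$, $x_0\ne0$, and the dimension is $N^{O(\log N)}$.
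\item[\rm(ii)] In every iteration, one block is read without delay and the other with delay $T$.
\item[\rm(iii)] The last iterate satisfies
\begin{align}
\Res(z_N)\ge\sqrt\sigma\,\|\nabla f(x_N)+K^Ty_N\|\ge\frac{cD_0}{\sqrt N}\left(\frac N{N_0}\right)^{c\mu}.\label{lower}
\end{align}
If $B_1=\{x:\|x\|\le\|x_0\|\}$ and $0\in B_2$, then also $\mathcal G_{B_1\times B_2}(z_N)\ge cD_0^2N^{-1/2}(N/N_0)^{c\mu}$.
\end{enumerate}
\end{theo}
\textbf{Proof.} In the variables $x/\sqrt\sigma$ and $y/\sqrt\tau$ the stepsizes equal one, the constants $L$ and $\Lambda^2$ become $\sigma L$ and $\sigma\tau\Lambda^2$, and $\Res$ and $D_0$ are Euclidean. We work in these variables. Put
\[
\ell:=\epsilon\mu/T^2\le\sigma L,\qquad\rho:=\min\{\sigma\tau\Lambda^2,1\}.
\]
With $C=2\epsilon^{-4}$ in the definition of $N_0$, Lemma \ref{cell} applies with $n_0=N_0/2$. Let $d,\Omega,\beta$ be as in the lemma, and denote its sequences by $\mathbf p_k,\mathbf y_k$.

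\emph{Step 1: the problem.} Let $E_0:=\R^2$, $E_j:=\R^d\otimes E_{j-1}$ and $E:=E_0\oplus\dots\oplus E_J$, where $J:=\lfloor\log_4(N/N_0)\rfloor$. The blocks $x^{[1]},x^{[2]}$ and the variable $y$ lie in $E$, and a superscript $j$ denotes a component in $E_j$. We use the orthogonal coordinates
\[
p:=(x^{[1]}+x^{[2]})/\sqrt2,\qquad q:=(x^{[1]}-x^{[2]})/\sqrt2.
\]
Let $\alpha':=N^{-1/2}$, $\alpha'':=N^{-1/2}-\pi/(2N)$ and $\Omega_0:=\operatorname{diag}(\sin\alpha',\sin\alpha'')$. Define
\[
f(x):=\tfrac\ell2\|q\|^2,\qquad(Kx)^0:=\Omega_0p^0,\qquad(Kx)^j:=(\Omega\otimes I)p^j+\beta\otimes q^{j-1}\quad(1\le j\le J).
\]
Then $\|K\|^2\le\max\{1/N,\|\Omega\|^2+\|\beta\|^2\}\le\rho$, and the origin is a saddle point. Start with $p_0^0=(1,1)$ and all other components zero, so that $D_0^2=2$. The $p$-part of $\nabla f(x_N)+K^Ty_N$ has the components
\[
X_0:=\Omega_0y_N^0,\qquad X_j:=(\Omega\otimes I)y_N^j\quad(1\le j\le J).
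\]

The pair $(p^0,y^0)$ evolves by \eqref{free}, whatever the reads are. Let $N/2\le n\le N$. Since $n(\alpha'-\alpha'')\in[\pi/4,\pi/2]$, one of the two angles satisfies $|\sin n\alpha|\ge\sin(\pi/8)$, and hence $|\im\lambda^n|\ge1/6$. The corresponding coordinate of $\Omega_0y^0_k$ is $\tan\alpha\cdot\im\lambda^k$. By \eqref{lam},
\begin{align}
(\Omega_0y_k^0)\ \text{ is }\ \tfrac1{12}N^{-1/2}\text{-steady on }\{k:|k-n|\le\epsilon\sqrt N\}.\label{seed}
\end{align}

\emph{Step 2: an exact expansion.} Encode the reads by signs. Let $\chi_k=1$ if the first block is the delayed one in iteration $k$, and $\chi_k=-1$ otherwise. The $q$-coordinate of the vector that is read equals
\[
\tfrac12(q_k+q_{k-T})-u_k,\qquad\text{where }u_k:=\tfrac12\chi_k(p_k-p_{k-T}).
\]
Thus, for $1\le j\le J$, the triple $(p^j,q^{j-1},y^j)$ consists of one copy of the system \eqref{celleq} for each coordinate of $E_{j-1}$, with input $u^{j-1}$ and zero initial state. By linearity and time invariance,
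\[
p_n^j=\sum_{t=0}^{n-1}\mathbf p_{n-t}\otimes u_t^{j-1},\qquad y_n^j=\sum_{t=0}^{n-1}\mathbf y_{n-t}\otimes u_t^{j-1}.
\]
Put $F(n):=\frac12(\mathbf p_n-\mathbf p_{n-T})$ and $F_0(n):=\frac12(p_n^0-p_{n-T}^0)$. Induction on $j$ gives, for $j\ge1$,
\begin{align}
X_j=\sum_{0\le t_1<\dots<t_j<N}\chi_{t_1}\cdots\chi_{t_j}\ \Omega\mathbf y_{N-t_j}\otimes F(t_j-t_{j-1})\otimes\dots\otimes F(t_2-t_1)\otimes F_0(t_1).\label{expand}
\end{align}
The recursion for $\mathbf p$ shows that $F(n)=-\frac12\sum_{k=n-T+1}^n(2\Omega\mathbf y_k-\Omega\mathbf y_{k-1})$. So if $(\Omega\mathbf y_k)$ is $\kappa$-steady with vector $\xi$ on a set containing $n-T,\dots,n$, then
\begin{align}
\langle-\xi,F(n)\rangle\ge\tfrac T2\big(2\cdot\tfrac34-\tfrac54\big)\kappa=\tfrac T8\kappa.\label{velocity}
\end{align}
The same holds for $F_0$ and $(\Omega_0y_k^0)$.

\emph{Step 3: the reads.} For $a=1,\dots,J$ let $s_a:=4^{-a}N\ge N_0$ and $H_a:=\lfloor\epsilon\sqrt{s_a}/4\rfloor$. Then $H_a\ge T$ and $H_a\ge\epsilon\sqrt{s_a}/8$. Inside $[N-2s_a,N-s_a]$, choose at least $s_a/(2H_a)$ disjoint intervals, each of $H_a$ consecutive integers. Call them the intervals of stage $a$. Give each interval $I$ an independent uniform sign $\chi_I$, and set $\chi_k:=\chi_I$ for $k\in I$. At all other times fix $\chi_k$ arbitrarily.

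Let $j\ge1$, and take intervals $I_1,\dots,I_j$ of stages $a_1<\dots<a_j$. The product $\chi_{t_1}\cdots\chi_{t_j}$ contains at most $j$ random signs. It is therefore orthogonal to $\chi_{I_1}\cdots\chi_{I_j}$ unless $t_i\in I_i$ for all $i$. By \eqref{expand},
\begin{align}
\E[\chi_{I_1}\cdots\chi_{I_j}X_j]=\sum_{t_1\in I_1,\dots,t_j\in I_j}\Omega\mathbf y_{N-t_j}\otimes F(t_j-t_{j-1})\otimes\dots\otimes F(t_2-t_1)\otimes F_0(t_1).\label{walsh}
\end{align}

We show that there is no cancellation in this sum. Put $I_{j+1}:=\{N\}$, $t_{j+1}:=N$ and $n_i:=\min I_{i+1}-\min I_i$ for $1\le i\le j$. Then $n_0\le s_{a_i}/2\le n_i\le2s_{a_i}\le N/2$. In every term of \eqref{walsh},
\[
|t_{i+1}-t_i-n_i|+T\le2H_{a_i}\le\epsilon\sqrt{n_i},\qquad|t_1-\min I_1|+T\le\epsilon\sqrt N.
\]
Apply Lemma \ref{cell} at each $n_i$, and apply \eqref{seed} at $\min I_1\ge N/2$. With \eqref{velocity}, this gives for each of the $j+1$ tensor factors one unit vector, whose inner product with that factor is bounded below in all terms of the sum. Pairing \eqref{walsh} with the tensor product of these unit vectors, we obtain
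\begin{align}
\big\|\E[\chi_{I_1}\cdots\chi_{I_j}X_j]\big\|\ge\frac1{16\sqrt N}\prod_{i=1}^j\Big(H_{a_i}\cdot\frac T8\cdot\frac{\sqrt{\epsilon\ell}}{64}(2s_{a_i})^{-3/4}\Big).\label{coef}
\end{align}
This bound also holds for $j=0$, by \eqref{seed} with $n=N$.

\emph{Step 4: summing over the scales.} For every stage $a$,
\[
\frac{s_a}{2H_a}\Big(H_a\cdot\frac T8\cdot\frac{\sqrt{\epsilon\ell}}{64}(2s_a)^{-3/4}\Big)^2=\frac{\epsilon\ell T^2}{2^{41/2}}\cdot\frac{H_a}{\sqrt{s_a}}\ge c_1\mu,\qquad c_1:=2^{-24}\epsilon^3.
\]
Distinct products of the signs $\chi_I$ are orthonormal. Bessel's inequality and \eqref{coef} therefore give
\[
\E\sum_{j=0}^J\|X_j\|^2\ge\frac1{256N}\sum_{j=0}^J\binom Jj(c_1\mu)^j=\frac{(1+c_1\mu)^J}{256N}\ge\frac1{512N}\left(\frac N{N_0}\right)^{c_1\mu/2}.
\]
Some choice of the signs attains at least the mean, which proves \eqref{lower}.

For the gap, take $y'=0$, and take $x'$ with $q'=0$ and with $p'$ of length $D_0$ opposite to $(X_0,\dots,X_J)$. Then $\mathcal L(x_N,0)\ge0$ and $-\mathcal L(x',y_N)=D_0(\sum_j\|X_j\|^2)^{1/2}$. \qed

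\medskip
Suppose that $T\ge1$, $\sigma\tau\Lambda^2\le1/2$ and $\theta<1$. Then $\theta\le4\sigma LT^2$, so $\mu\ge\theta/4$. By Theorems \ref{thmB} and \ref{thmC}, the worst case of $\Res(z_N)/D_0$ lies between constant multiples of $N^{-1/2+c\theta}$ and $N^{-1/2+\theta/2}$ for large $N$.

In infinite dimension, one problem and one sequence of reads suffice. Take the Hilbert direct sum of the above problems for $N=4^r\ge N_0$, with the initial points scaled by $1/r$. The proof for horizon $N$ chooses signs only in $[N/2,N)$ and allows arbitrary earlier signs, so the choices can be made successively. For every $c'<c$, with $c$ as in \eqref{lower}, the resulting run has $\Res(z_N)\ge N^{-1/2+c'\mu}$ for infinitely many $N$.

\subsection{Tight rates for tuned stepsizes}
A smaller primal stepsize reduces the loss in the exponent but slows the method down. We now optimize this trade-off. Fix $L,\Lambda>0$ and $T\ge1$. Let $W_N(\sigma,\tau)$ be the supremum of the Euclidean residual $\dist(0,\mathcal Az_N)$ over all dimensions, all problems and reads satisfying A1--A3, and all initial points with $\|z_0-\hat z\|\le1$. Let $W_N^{\rm B}(\sigma,\tau)$ be the same supremum over reads satisfying B.

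\begin{theo}\label{thmD}
As $N\to\infty$, with constants depending only on $L,\Lambda$ and $T$,
\[
\inf_{\sigma,\tau>0}W_N^{\rm B}(\sigma,\tau)=\Theta\Big(\frac1{\sqrt N}\Big),\qquad\inf_{\sigma,\tau>0}W_N(\sigma,\tau)=\Theta\Big(\frac{\log N}{\sqrt N}\Big).
\]
\end{theo}
\textbf{Proof.} If $\sigma=\tau$, then $\dist(0,\mathcal Az_N)=\Res(z_N)/\sqrt\sigma$ and $D_0\le1/\sqrt\sigma$. The upper bounds follow from Theorem \ref{thmA} with a small fixed $\sigma$, and from Theorem \ref{thmB} with $\sigma=1/\log N$.

For the lower bounds, consider first scalar problems without delays, with $h^\ast=0$ and $z_0=(1,0)$. If $f=0$ and $K=\sin\alpha/\sqrt{\sigma\tau}$, then \eqref{free} gives
\[
Kx_N=\frac{\sin\alpha}{\sqrt{\sigma\tau}}\cos^{N-1}\alpha\,\cos(N+1)\alpha,\qquad Ky_N=\frac{\sin\alpha}\sigma\cos^{N-1}\alpha\,\sin N\alpha.
\]
For large $N$ we obtain three lower bounds on $W_N^{\rm B}$, and hence on $W_N$.
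\begin{enumerate}
\item[(a)] Let $\alpha_0:=\min\{\sqrt{\sigma\tau}\Lambda,N^{-1/2}\}$. Since $\max\{|\cos t|,|\cos2t|\}\ge1/2$ for all $t$, one of the choices $\alpha\in\{\alpha_0/2,\alpha_0\}$ gives $W^{\rm B}_N\ge c\min\{\Lambda,(\sigma\tau N)^{-1/2}\}$.
\item[(b)] If $\sigma\tau\Lambda^2\ge1/N$, choose $\alpha\in[\frac12N^{-1/2},N^{-1/2}]$ with $|\sin N\alpha|=1$. This gives $W_N^{\rm B}\ge c/(\sigma\sqrt N)$.
\item[(c)] If $\sigma L\ge2$, the problem with $f(x)=Lx^2/2$ and $K=0$ gives $W_N^{\rm B}\ge L$.
\end{enumerate}
Together they show $W_N^{\rm B}=\Omega(N^{-1/2})$, uniformly in $\sigma$ and $\tau$. They also show $W_N=\Omega(N^{-1/2}\log N)$ unless
\[
\sigma\tau>(\log N)^{-2}\qquad\text{and}\qquad1/\log N<\sigma<2/L.
\]
In this remaining case $\mu\ge\sigma L/2$, and $N_0\le\sqrt N$ for large $N$. Apply Theorem \ref{thmC} with $x_0$ scaled to unit length, so that $D_0=\sigma^{-1/2}$. Using $e^t\ge t$, we get
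\[
W_N\ge\frac{c}{\sigma\sqrt N}\,N^{c\sigma L/4}\ge\frac{c^2L\log N}{4\sqrt N}.
\]
This completes the proof. \qed

\section{Conclusion}
Under the stepsize condition \eqref{cond}, arbitrary bounded delays leave the $N^{-1/2}$ last-iterate rate of PD-PIAG intact, provided that each gradient is evaluated at an actual iterate. If two blocks of the variable can be read at different times, the dimension-free rate with fixed stepsizes is worse by a power of $N$, although the averaged iterates keep their $O(1/N)$ gap. Tuning the stepsizes to the horizon reduces the loss to a factor of order $\log N$, and no constant stepsizes do better. We have determined the loss in the exponent only up to a constant factor. Its exact value remains open, as does the question of whether a loss occurs when the delays of the blocks are drawn independently in every iteration.

\end{document}
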